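# How Much of a CKKS Decryption Can Be Released? Security and Key Recovery Bounds for Multi-Participant ARX Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Zhang and Wang gave an IND-CPA security analysis of a CKKS-based identification algorithm for multi-participant ARX systems. Their algorithm ends by broadcasting a decrypted estimate, which IND-CPA security does not cover. This paper bounds how far the guarantee extends to that broadcast when no flooding noise is added and only $r$ of the $N/2$ slots are released. We consider Gaussian secrets of width $\sigma$, rotations that preserve the released slots, and semi-honest computations without overflow. We assume circular ring learning with errors at a smaller width, against non-uniform adversaries. Below an explicit precision, polynomially many releases reveal no more than the corresponding noisy plaintext computation. Above a second explicit precision, one release yields the secret key in non-uniform polynomial time. For a variant of the algorithm with few slots and limited depth, both bounds equal $N\log_2\sigma+O(N\log N)$ fractional bits per release. If all rotations are allowed and $\sigma$ is polynomial, one slot with no fractional bits already breaks security.

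*Key words:* CKKS cryptosystem, key recovery, ring learning with errors, system identification.

## 1 Introduction

When several sensors observe the same autoregressive system with exogenous input (ARX system), a fusion center can estimate its parameters from their pooled data. Homomorphic encryption lets it do so without reading the data (Tan et al., 2023; Adamek et al., 2024). Chen et al. (2025) combine the Cheon-Kim-Kim-Song (CKKS) cryptosystem (Cheon et al., 2017) with proxy re-encryption for this purpose. Their Theorem 1 asserts indistinguishability under chosen-plaintext attack (IND-CPA), based on ring learning with errors (RLWE).

In the last step of their algorithm, the honest sensor decrypts the estimate and everyone receives it. Such a step is dangerous: Li and Micciancio (2021) recover the CKKS key from a ciphertext and its decoded vector. The standard remedy is to flood the output with noise, at a substantial cost in accuracy (Li et al., 2022). Reduced flooding has been studied through attacks and concrete estimates (Guo et al., 2024; Bergamaschi et al., 2025).

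Identification has a feature that these works do not use. In the example of Chen et al. (2025), the estimate fills 9 of the 8192 slots, and the rest need never be shown. The attack of Li and Micciancio then lacks most of its input. Yet the released noise depends on the matching slots of the key, so security does not follow from IND-CPA either.

Known leakage results do not appear to settle this case. The Hint-MLWE reduction of Kim et al. (2023) needs the secret to remain wide in every direction, whereas here a few directions become extremely narrow. Brakerski and Döttling (2020) treat entropic secrets, whereas here the errors leak too. Dachman-Soled et al. (2021) study leaked coordinates of the modular number-theoretic transform, not of the complex embedding.

This paper bounds the releasable amount from both sides. Its contributions are the following.

- **Security without flooding (Theorem 1).** Under circular RLWE of width $\sigma_0$, CKKS with wider Gaussian secrets and slot-preserving rotations tolerates polynomially many releases, up to an explicit precision, if no overflow occurs. For at most $\sqrt N$ slots, constant depth, polynomial modulus and logarithmic precision, any unbounded ratio $\sigma/\sigma_0$ suffices. To our knowledge, no such reduction was known for unflooded partial decryptions.

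- **Key recovery from the same slots (Theorem 2).** Beyond an explicit precision, one release reveals the key to a non-uniform eavesdropper. For the identification algorithm with few slots and limited depth, the two bounds differ by $O(N\log N)$ bits (Corollary 1). For general constant-depth computations with large enough width and modulus, they agree up to a constant factor (Corollary 2).

- **The restriction on rotations cannot be dropped (Theorem 3).** Chen et al. (2025) form inner products by summing all $N/2$ rotations. For polynomial $\sigma$, releasing one slot of $N$ such sums confines the key to a list of polynomial size.

Theorems 1 and 2 both rest on ring elements with very unequal slots. Elements that are tiny on chosen slots are the *focal elements* of Cheon and Lee (2026) and the concurrent works they cite, where they modify the encryption to gain precision. Here such an element appears only in the reduction, together with the posterior Gaussian argument of Kim et al. (2023) and the convolution argument of Peikert (2010). An element of the opposite shape gives the attack.

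Section 2 sets up the cryptosystem and the problem. Section 3 states the algorithm and the bounds, Section 4 evaluates them, and Section 5 concludes. The proofs are in the appendices.

*Notations.* $\log$ is the base-2 logarithm, $\lfloor\cdot\rceil$ rounds each coefficient to the nearest integer (ties upward), and residues are centered. Polynomial and negligible quantities are measured in $N$. *Efficient* means non-uniform probabilistic polynomial time, either classical throughout or quantum throughout. Real numbers are computed to polynomially many bits, which changes probabilities negligibly. $\mathcal D(\Sigma,c)$ is the distribution on $\mathbb Z^N$ with mass proportional to $\exp(-\frac12(z-c)^\top\Sigma^{-1}(z-c))$. A sample of $\mathcal D(\varsigma^2I,0)$ is said to have *width* $\varsigma$.

## 2 Preliminaries and problem formulation

### 2.1 Preliminaries on the CKKS cryptosystem

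Let $N\ge32$ be a power of two, $R=\mathbb Z[x]/(x^N+1)$ and $R_{\mathbb R}=\mathbb R[x]/(x^N+1)$. Elements are identified with their coefficient vectors. For odd $j$ modulo $2N$, the $j$-th slot of $\mathsf f$ is $\mathsf f[j]=\mathsf f(e^{\mathrm i\pi j/N})$, so $\mathsf f[-j]=\overline{\mathsf f[j]}$. With $|\mathsf f|=\max_j|\mathsf f[j]|$, we have
$$\|\mathsf f\|^2=\frac1N\sum_j|\mathsf f[j]|^2,\qquad \|\mathsf f\|_\infty\le|\mathsf f|\le N\|\mathsf f\|_\infty. \tag{1}$$
The automorphism $\tau_j:x\mapsto x^j$ satisfies $(\tau_j\mathsf f)[l]=\mathsf f[jl]$.

Fix a power of two $r\le N/4$ and put $m=N/r$. The data slots are indexed by the group $H=\{j:j\equiv1\bmod 2m\}$, of order $r$. Write $\mathsf f[H]\in\mathbb C^r$ for these slots. Let $\iota(z)\in R_{\mathbb R}$ have slots $z$ on $H$ and zero slots outside $\pm H$. Shorter vectors are padded with zeros.

Let $\Delta\ge2$ be an integer scaling factor. The moduli are $\mathfrak q_\ell=\mathfrak q_0\Delta^\ell$ for levels $\ell=0,\dots,d$, with $\mathfrak q=\mathfrak q_d$, and $\mathfrak p$ is the auxiliary modulus.

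- $\mathsf{KeyGen}$. Sample $\mathsf s$ of width $\sigma$. A *key pair for* $\mathsf g\in R$ is
$$(-\mathsf a\mathsf s+\text{error}+\mathfrak p\mathsf g,\ \mathsf a)\bmod\mathfrak{pq}, \tag{2}$$
with fresh uniform $\mathsf a$. Publish the pairs $\mathsf{pk}$ for $0$, $\mathsf{evk}_j$ for $\tau_j\mathsf s$ ($j\in H\setminus\{1\}$), and $\mathsf{evk}_\times$ for $\mathsf s^2$. Their errors $\mathsf e,\mathsf e^{(j)},\mathsf e^\times$ have widths $\sigma,\sigma,\sigma^2$.
- $\mathsf{Ecd}(z)=\lfloor\Delta\,\iota(z)\rceil$.
- $\mathsf{Dec}(\mathsf{ct})=\mathsf c_0+\mathsf c_1\mathsf s\bmod\mathfrak q_\ell$ for $\mathsf{ct}=(\mathsf c_0,\mathsf c_1)$ at level $\ell$.

For $\mathsf t\in R^2$, put $\mathsf{Div}_k(\mathsf t)=\lfloor\mathsf t/k\rceil=\mathsf t/k+(\delta_0,\delta_1)$. Each ciphertext is produced by one of the six operations below. We attach to it the *auxiliary plaintext*
$$\mathsf X=\text{main term}+\mathsf n+\delta_0+\delta_1\mathsf s, \tag{3}$$
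where $(\delta_0,\delta_1)$ comes from the operation's $\mathsf{Div}$ and is zero for $\mathsf{Lin}$.

| Operation | Output | Main term | $\mathfrak p\,\mathsf n$ |
|---|---|---|---|
| $\mathsf{Enc}(\mathsf{pt})$ | $(\mathsf{pt},0)+\mathsf{Div}_{\mathfrak p}(\mathsf t)$ | $\mathsf{pt}$ | $\mathsf{ve}+\mathsf e_0+\mathsf e_1\mathsf s$ |
| $\mathsf{ReEnc}(\mathsf{ct})$ | $(\mathsf c_0,0)+\mathsf{Div}_{\mathfrak p}(\mathsf c_1\mathsf{rk})$ | $\mathsf c_0+\mathsf c_1\mathsf s^*\bmod\mathfrak q$ | $\mathsf c_1(\mathsf v^*\mathsf e+\mathsf e_0^*+\mathsf e_1^*\mathsf s)$ |
| $\mathsf{Lin}$ | $\sum_lk_l\mathsf{ct}_l$ | $\sum_lk_l\mathsf X_l$ | $0$ |
| $\mathsf{Rot}_j(\mathsf{ct})$ | $(\tau_j\mathsf c_0,0)+\mathsf{Div}_{\mathfrak p}((\tau_j\mathsf c_1)\mathsf{evk}_j)$ | $\tau_j\mathsf X_1$ | $(\tau_j\mathsf c_1)\mathsf e^{(j)}$ |
| $\mathsf{Mult}(\mathsf{ct},\mathsf{ct}')$ | $(\mathsf c_0\mathsf c_0',\mathsf c_0\mathsf c_1'+\mathsf c_1\mathsf c_0')+\mathsf{Div}_{\mathfrak p}(\mathsf c\,\mathsf{evk}_\times)$ | $\mathsf X_1\mathsf X_2$ | $\mathsf c\,\mathsf e^\times$ |
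| $\mathsf{Res}(\mathsf{ct})$ | $\mathsf{Div}_\Delta(\mathsf{ct})$ | $\mathsf X_1/\Delta$ | $0$ |

Here $\mathsf X_l$ are the auxiliary plaintexts of the inputs, and the remaining symbols are as follows.

- In $\mathsf{Enc}$, $\mathsf t=\mathsf v\cdot\mathsf{pk}+(\mathsf e_0,\mathsf e_1)\bmod\mathfrak{pq}$, with fresh $\mathsf v,\mathsf e_0,\mathsf e_1$ of width $\sigma$.
- In $\mathsf{ReEnc}$, the input is under another party's key $\mathsf s^*$. That party forms $\mathsf{rk}=\mathsf v^*\mathsf{pk}+(\mathfrak p\mathsf s^*+\mathsf e_0^*,\mathsf e_1^*)\bmod\mathfrak{pq}$ from elements of width $\sigma$.
- In $\mathsf{Lin}$, the $k_l$ are integers with $\sum_l|k_l|\le\mathfrak q$.
- In $\mathsf{Rot}_j$, $j\in H$, and $\mathsf{Rot}_1$ is the identity.
- In $\mathsf{Mult}$, $\mathsf c=\mathsf c_1\mathsf c_1'\bmod\mathfrak q_\ell$.

The first two operations output level $d$. The others work at the lowest input level, which $\mathsf{Res}$ lowers by one. Outputs are reduced modulo the modulus of their level.

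If $\mathsf t_0+\mathsf t_1\mathsf s\equiv\mathsf Z\bmod k\mathfrak q_\ell$, then $\mathsf{Div}_k(\mathsf t)$ decrypts to $\mathsf Z/k+\delta_0+\delta_1\mathsf s$ modulo $\mathfrak q_\ell$. By induction, $\mathsf X\in R$ and $\mathsf{Dec}(\mathsf{ct})\equiv\mathsf X$. We say that *no overflow occurs* if $|\mathsf X|<\mathfrak q_\ell/2$ for every ciphertext. In that case $\mathsf{Dec}(\mathsf{ct})=\mathsf X$.

Let $Q(\xi)=\lfloor\xi+U\rfloor$, with fresh $U$ uniform on $[0,1)$, be the probabilistic quantizer, applied to each real and imaginary part. For an integer $\beta\ge0$, the key holder *releases*
$$\mathsf{Rel}(\mathsf{ct})=2^{-\beta}Q\big(2^\beta\,\mathsf{Dec}(\mathsf{ct})[H]\big)\in\mathbb C^r. \tag{4}$$
A release thus has $2r\beta$ fractional bits, and the decoded vector is $\mathsf{Rel}(\mathsf{ct})/\Delta$.

We call $\mathsf s$, the key errors, and the randomness $\mathsf v,\mathsf e_0,\mathsf e_1$ of each $\mathsf{Enc}$ the *secret elements*.

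**Definition 1.** In the *real game*, an adversary receives the published keys and makes polynomially many adaptive classical queries. Each query asks for the output of an operation or for the release of an earlier output. The adversary chooses $\mathsf{pt}$ in $\mathsf{Enc}$. In $\mathsf{ReEnc}$ it supplies the input and the starred elements, with $|\mathsf v^*|,|\mathsf e_0^*|,|\mathsf e_1^*|\le\sigma N^{3/2}$. These two operations have depth 1. The others act on earlier outputs and add 1 to the largest input depth. Depths above $D$ are refused.

The *ideal game* differs in two ways. The published keys and the pair $\mathsf t$ of each $\mathsf{Enc}$ are independent and uniform. Releases use $\mathsf X$ in place of $\mathsf{Dec}(\mathsf{ct})$, where $\mathsf X$ is still computed by (3) from secret elements sampled as before.

The cryptosystem is *release-secure at depth* $D$ if the games are indistinguishable to every efficient adversary that causes overflow in the real game with only negligible probability.

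**Remark 1.** In the ideal game, the keys and fresh ciphertexts are independent of the plaintexts and of the secret elements. The plaintexts therefore affect the view only through the released values of (3). In particular, ciphertexts that feed no release stay IND-CPA secure, however many releases are made. The definition does not hide what the noisy outputs themselves say about the data, so it is not the IND-CPA$^D$ notion of Li and Micciancio (2021).

### 2.2 Multi-participant ARX system

Sensor $i$ observes
$$y_{i,k+1}=\varphi_{i,k}^\top\theta+w_{i,k+1},\qquad i=1,\dots,n,\quad k=0,\dots,K, \tag{5}$$
where $\varphi_{i,k}$ holds $p$ past outputs and $q$ past inputs, and $w_{i,k+1}$ is the system noise. Take $r\ge p+q$. The fusion center is to evaluate, under encryption,
$$\theta^\circ_{k+1}=T_k(\theta_k^\circ),\qquad T_k(z)=z+\alpha\sum_{i=1}^n\varphi_{i,k}(y_{i,k+1}-\varphi_{i,k}^\top z). \tag{6}$$

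As in Chen et al. (2025), Sensor $i_0$ is honest and holds $\mathsf s$. The fusion center and the other sensors follow the algorithm, but they pool their information and read all channels. The problem is to determine for which $r$ and $\beta$ the estimate can be broadcast to this coalition.

## 3 Main results

### 3.1 Algorithm design

We study the following variant of the algorithm of Chen et al. (2025). The estimate is refreshed every $t$ iterations, and $t=K+1$ corresponds to their design without refreshing.

---

**Algorithm 1:** Encrypted identification with release of $r$ slots

**Setup:** $\theta_0^\circ$, the step-size $\alpha$, the period $t$, and $d=3t$.

1. Each sensor generates its keys and sends encryptions of $\mathsf{Ecd}(\varphi_{i,k})$ and $\mathsf{Ecd}(y_{i,k+1}\mathbf 1_r)$. Each Sensor $i\ne i_0$ also sends its re-encryption key.
2. The fusion center re-encrypts the data of the sensors $i\ne i_0$. Denote the data ciphertexts under $\mathsf s$ by $\mathsf{ct}^\varphi_{i,k}$ and $\mathsf{ct}^y_{i,k+1}$. Sensor $i_0$ sends $\mathsf{ct}^\theta=\mathsf{Enc}(\mathsf{Ecd}(\theta_0^\circ))$.
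3. For $k=0,\dots,K$, the fusion center computes
$$\begin{aligned}
\mathsf{ct}_i^{\rm res}&=\mathsf{ct}^y_{i,k+1}-\sum_{j\in H}\mathsf{Rot}_j\big(\mathsf{Res}(\mathsf{Mult}(\mathsf{ct}^\theta,\mathsf{ct}^\varphi_{i,k}))\big),\\
\mathsf{ct}_i&=\mathsf{Res}(\mathsf{Mult}(\mathsf{ct}^\varphi_{i,k},\mathsf{ct}_i^{\rm res})),\\
\mathsf{ct}^\theta&\leftarrow\mathsf{ct}^\theta+\mathsf{Res}\Big(\sum_i\alpha\Delta\,\mathsf{ct}_i\Big).
\end{aligned}$$
If $t$ divides $k+1$ and $k<K$, Sensor $i_0$ privately computes $\mathsf{Rel}(\mathsf{ct}^\theta)/\Delta$. It encodes and encrypts the real parts of the first $p+q$ entries as the new $\mathsf{ct}^\theta$.
4. The fusion center adds a fresh $\mathsf{Enc}(0)$ from Sensor $i_0$ and returns the sum $\mathsf{ct}^{\rm out}$. Sensor $i_0$ broadcasts $\mathsf{Rel}(\mathsf{ct}^{\rm out})/\Delta$.

**Return** $\hat\theta_{K+1}$, the real parts of the first $p+q$ broadcast entries.

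---

**Remark 2.** Compared with Chen et al. (2025), the secrets and encryption randomness are wider Gaussians, and the inner product uses only rotations in $H$. Encryption passes through the modulus $\mathfrak{pq}$, re-encryption precedes multiplication, and the output is rerandomized. Truncating each sample of width $\varsigma$ at $\sqrt2\varsigma\ln N$, as they do, changes all probabilities below negligibly (their Appendix A).

**Assumption 1.** $\sigma\ge5$, $\mathfrak q_0\ge\sigma N^4$ is prime, $\mathfrak p\ge\sigma^2N^5\mathfrak q$, and $\beta$ and $\log\mathfrak p$ are polynomial.

Let $\mathcal E$ be the event that every sampled element $\mathsf z$ of width $\varsigma$ has $|\mathsf z|\le\varsigma N^{3/2}$. A coefficient exceeds $\varsigma\sqrt N$ in modulus with probability at most $2e^{-N/2}$ (Banaszczyk, 1995, Lemma 2.4), so $\mathcal E$ fails with negligible probability. By (1), $|\delta_0|,|\delta_1|\le N/2$, and ciphertext components have slots of modulus at most $N\mathfrak q/2$. Hence, on $\mathcal E$, every operation has
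$$|\mathsf n|\le 2/N,\qquad|\mathsf n+\delta_0+\delta_1\mathsf s|\le\sigma N^{5/2}. \tag{7}$$

**Assumption 2.** The data are fixed independently of the keys, with $\|\varphi_{i,k}\|,|y_{i,k+1}|\le G$ for some $G\ge1$. The numbers $n$ and $M=G+\|\theta_0^\circ\|+K+1$ are polynomial. With $B_0=20r^2M^3\sigma N^3$,
$$\alpha nG^2\le1,\qquad\alpha\Delta\in\mathbb N_+,\qquad\Delta\ge B_0(K+1),\qquad\mathfrak q_0>6M^3\Delta.$$

**Lemma 1.** Under Assumptions 1 and 2, on $\mathcal E$, Algorithm 1 causes no overflow, $|\mathsf{Dec}(\mathsf{ct}^{\rm out})[j]|\le B_0$ for $j\notin\pm H$, and $\|\hat\theta_{K+1}-\theta^\circ_{K+1}\|\le1/(K+1)$.

**Proof.** See Appendix A. ∎

**Remark 3.** A bound $G$ exists for stable systems with bounded inputs and noise (Chen et al., 2025, Lemma 2). Each iteration adds 9 to the depth. So Algorithm 1, including its refreshes, is a sequence of queries in Definition 1 with $D=9t+2$. We call it *secure* if the coalition's view is indistinguishable from its view in the ideal game. By Lemma 1, release security at this depth implies that Algorithm 1 is secure.

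### 3.2 Security analysis

**Assumption 3.** There is $\sigma_0=\omega(\sqrt{\log N})$, with $1\le\sigma_0\le\sigma/5$, for which the following holds. Let the secret and all errors in (2) have width $\sigma_0$. Then three key pairs for $0$, one for each $\tau_j\mathsf s$ with $j\in H\setminus\{1\}$, and one for $\mathsf s^2$ are jointly indistinguishable from uniform by efficient algorithms.

This is decision RLWE together with the usual circular assumption on evaluation keys. It involves no leakage and no decryption.

The first tool concerns the subring $R'=\mathbb Z[x^r]\subset R$. Its elements are fixed by $\tau_j$ for $j\in H$.

**Lemma 2.** There is a nonzero $\mathsf u\in R'$ with $|\mathsf u[j]|\le A$ for $j\in\pm H$ and $|\mathsf u[j]|\le A'$ for the other $j$, in each of the following cases:

(i) $A,A'>0$ and $A^2A'^{\,m-2}\ge(2m/\pi)^{m/2}$;

(ii) $A=6k\binom mk^{-1/2}$ and $A'=2k$ for an integer $1\le k\le m/2$.

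**Proof.** See Appendix B. ∎

The second tool is a convolution lemma in the manner of Peikert (2010). Put $\epsilon_0=\sum_{z\in\mathbb Z^N\setminus\{0\}}e^{-\pi^2\sigma_0^2\|z\|^2}$, which is negligible.

**Lemma 3.** Let $\epsilon_0<1$, let $U$ be the matrix of multiplication by a nonzero $\mathsf u\in R$, and let $\Sigma\succeq2\sigma_0^2UU^\top$. Let $\mathsf z_0$ have width $\sigma_0$, and independently let $\mathsf z'\sim\mathcal D(\Sigma-\sigma_0^2UU^\top,c)$. Then:

(i) $\mathsf u\mathsf z_0+\mathsf z'$ is within statistical distance $2\epsilon_0$ of $\mathcal D(\Sigma,c)$;

(ii) $\mathsf z'\bmod\mathsf uR$ is within statistical distance $2\epsilon_0$ of uniform;

(iii) given $\mathsf u,\Sigma,c$, one can sample $\mathsf z'$ in polynomial time.

**Proof.** See Appendix C. ∎

Define $\mathcal C=\max\{\mathcal C_1,\mathcal C_2\}$, where
$$\begin{aligned}
\mathcal C_1&=(N-2r)\log\sigma-N\log(2\sigma_0\sqrt m),\\
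\mathcal C_2&=\max_{1\le k\le\min\{m/2,\ \sigma/(5\sigma_0)\}}\Big(r\log\tbinom mk-2r\log(15k\sigma_0)\Big),
\end{aligned} \tag{8}$$
and put $\eta=2^{-\mathcal C/(2r)}$. Let $\Pi\mathsf f=\iota(\mathsf f[H])$, which is an orthogonal projection by (1). The *hint* of a secret element $\mathsf z$ is $\tilde{\mathsf z}=\Pi(\mathsf z+\eta\gamma)$, with a fresh standard normal $\gamma\in\mathbb R^N$.

**Lemma 4.** Let Assumptions 1 and 3 hold and $\mathcal C\ge0$. Consider the published keys and one more key pair for $0$ with error of width $\sigma$. Given the hints of $\mathsf s$ and of all their errors, these pairs are indistinguishable from independent uniform pairs.

**Proof.** See Appendix D. ∎

**Remark 4.** Lemma 4 allows $\eta$ to be exponentially small. Through $\mathcal C_1$, it constrains the geometric mean of the conditional widths, where the argument of Kim et al. (2023) constrains the smallest one. The element $\mathsf u$ need not be invertible modulo $\mathfrak{pq}$.

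**Theorem 1.** Under Assumptions 1 and 3, the cryptosystem is release-secure at depth $D\ge1$ whenever
$$\kappa:=\frac{\mathcal C}{2r}-\beta-D\log(3\mathfrak q)=\omega(\log N). \tag{9}$$

**Proof.** See Appendix E. ∎

**Remark 5.** Condition (9) does not involve the number of releases. Suppose that $r\le\sqrt N$, $D=O(1)$ and $\beta+\log\mathfrak q=O(\log N)$. Taking $k=\lfloor\min\{\sqrt m,\sigma/(5\sigma_0)\}\rfloor$ in (8) gives $\kappa\ge\frac k8\log N-O(\log N)$. So any ratio $\sigma/\sigma_0\to\infty$ suffices.

### 3.3 Key recovery analysis

The reduction uses an element that is small on the released slots. We now use one that is small on all the others.

**Theorem 2.** Let $B\ge1$, let $\beta$ be polynomial, and suppose that
$$2r\beta\ge(N-2r)\log B+N\log(3\sqrt m). \tag{10}$$

(i) If $|\mathsf{Dec}(\mathsf{ct})[j]|\le B$ for $j\notin\pm H$, then $\mathsf{Dec}(\mathsf{ct})$ can be computed exactly from $\mathsf{Rel}(\mathsf{ct})$ in polynomial time, with advice depending only on $N,r,\beta,B$. No advice is needed if (10) holds with $N^2/(4r)$ added to its right side.

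(ii) Let Assumptions 1–3 hold and $B=B_0$. From $\mathsf{ct}^{\rm out}$ and the broadcast of one run of Algorithm 1, an efficient eavesdropper recovers $\mathsf s$ with probability at least $1-N/\mathfrak q_0-\mathsf{negl}(N)$.

**Proof.** See Appendix F. ∎

**Remark 6.** Part (i) makes no assumption on the key distribution. With $r=1$ and $B=N\mathfrak q/2$, it applies to the output of Chen et al. (2025), for which no precision is specified. One complex entry given to $O(N^2+N\log\mathfrak q)$ bits reveals the whole plaintext. It then reveals the key whenever $\mathsf c_1$ is invertible, as in Li and Micciancio (2021).

**Remark 7.** A polynomial-size list containing $\mathsf s$ suffices to violate Definition 1. The adversary requests $\mathsf{Enc}(0)$ and tests whether some candidate decrypts it to coefficients of modulus at most $\sigma N^3$. In the ideal game, each candidate passes with probability at most $2^{-N}$.

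The next result shows what happens if the rotations are not confined to $H$.

**Theorem 3.** Let Assumptions 1 and 3 hold and let $\sigma$ be polynomial. Suppose that $\mathsf{evk}_j$ is published for every $j\equiv1\bmod4$. Let $\mathsf{ct}_1,\dots,\mathsf{ct}_N$ be fresh encryptions of fixed, possibly unknown plaintexts with $|\mathsf{pt}_l|\le\mathfrak q/(2N)$, and release each sum $\sum_{j\equiv1\bmod4}\mathsf{Rot}_j(\mathsf{ct}_l)$. Then, even for $r=1$ and $\beta=0$, a polynomial-time eavesdropper outputs a list containing $\mathsf s$ with probability at least $1-1/(\mathfrak q_0-1)-\mathsf{negl}(N)$.

**Proof.** See Appendix G. ∎

**Remark 8.** Theorem 3 concerns direct release of these sums. Bian et al. (2026) also exploit rotation keys, but their adversary crafts ciphertexts, while this one is passive.

Combining Theorems 1 and 2 gives two thresholds.

**Corollary 1.** Let Assumptions 1–3 hold, let $\sigma_0$ be polynomial, and let $r(t\log\mathfrak q+\log^2N)=O(N\log N)$. There is a constant $c$, depending only on this bound and on the polynomial bounds for $\sigma_0$ and $M$, such that:

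- if $2r\beta\le N\log\sigma-cN\log N$, then Algorithm 1 is secure;
- if $2r\beta\ge N\log\sigma+cN\log N$, then one run reveals $\mathsf s$ to an efficient eavesdropper with probability $1-o(1)$.

**Proof.** Since $\sigma\le\mathfrak q$, both $\mathcal C_1-2r(9t+2)\log(3\mathfrak q)-2r\log^2N$ and the right side of (10) with $B=B_0$ equal $N\log\sigma+O(N\log N)$. Apply Theorem 1 with Remark 3, and Theorem 2(ii). ∎

The ratio of these two bounds tends to 1 when $\log\sigma/\log N\to\infty$. The second threshold also covers ordinary precision with many slots.

**Corollary 2.** Let Assumptions 1 and 3 hold, $D\ge2$, $\sigma\ge(2\sigma_0\sqrt N)^4$ and $\beta+\log\mathfrak q=\omega(\log N)$. The cryptosystem is release-secure at depth $D$ if
$$r(\beta+\log\mathfrak q)\le\frac{N\log\sigma}{24D},$$
and is not release-secure at depth $D$ if $r(\beta+\log\mathfrak q)\ge3N\log\sigma$.

**Proof.** Since $r\le N/4$, we have $\mathcal C_1\ge\frac N4\log\sigma$. In the first case, $\mathcal C/(2r)\ge3D(\beta+\log\mathfrak q)$, so $\kappa\ge\beta+\log\mathfrak q$ and Theorem 1 applies.

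In the second case, put $B=\sigma N^3$ and $l=\lfloor\log(\mathfrak q/(4B))\rfloor$. Request $\mathsf{ct}=\mathsf{Enc}(0)$ and release $2^l\mathsf{ct}$. By (7) no overflow occurs, so this amounts to releasing $\mathsf{ct}$ with $\beta+l$ fractional bits. Condition (10) holds for $\beta+l$ because
$$2r(\beta+\log\mathfrak q-3)\ge3N\log\sigma\ge N\log(3B\sqrt m).$$
Theorem 2(i) and Step 3 of Appendix F recover $\mathsf s$, and Remark 7 applies. ∎

## 4 Numerical example

We evaluate the bounds for the sizes used by Chen et al. (2025), namely $p+q=9$ and $K=6000$. These are evaluations of formulas, not simulations.

Suppose that $M\le2^{13}$. Take $N=2^{16}$, $r=16$, $t=1$ and $\sigma_0=3.2$, so that $m=4096$, $D=11$ and $\epsilon_0<2^{-128}$. The conditions on $\Delta$ and $\mathfrak q_0$ hold for $\Delta=2^{112}\sigma$ and a prime $\mathfrak q_0\in(6\cdot2^{39}\Delta,\,2^{42}\Delta)$.

Then $\kappa\ge128$ holds for $\beta\le2003\log\sigma-23309$, and (10) holds with $B=B_0$ for $\beta\ge2047\log\sigma+218846$.

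| $\sigma$ | $\kappa\ge128$ for $\beta$ up to | (10) holds for $\beta$ from |
|---|---|---|
| $2^{12}$ | 727 | 243410 |
| $2^{16}$ | 8739 | 251598 |
| $2^{32}$ | 40787 | 284350 |

With $\sigma=2^{12}$, one can take $\log(\mathfrak{pq})\le1180$, and the reduction covers far more than double precision. At these sizes the interval between the bounds is wide, mostly because $B_0$ is a worst-case estimate.

The attack needs much less precision when more slots are released. For $r=N/4$, condition (10) holds once $\beta\ge\log B+6$, although half of the slots stay hidden.

## 5 Conclusion

We have bounded how far the security of CKKS-based ARX identification extends to the broadcast estimate without flooding. Under circular RLWE, wider Gaussian secrets and slot-preserving rotations make repeated releases secure against semi-honest coalitions. With few slots and limited depth, this holds up to $N\log\sigma+O(N\log N)$ fractional bits per release, and beyond that one broadcast gives a non-uniform adversary the key. It remains open to narrow the $O(N\log N)$ gap and to prove security for sparse ternary secrets, which Theorem 1 does not cover.

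## Appendix A. Proof of Lemma 1

Put $\varepsilon=\sigma N^3/\Delta\le1$. Encoding contributes an error of at most $N/2$. Encryption and re-encryption each contribute at most $\sigma N^{5/2}$ by (7). So an input ciphertext for $z$ has $|\mathsf X/\Delta-\iota(z)|\le\varepsilon$.

Let $\vartheta_k$ be the auxiliary plaintext of $\mathsf{ct}^\theta$ before iteration $k$, divided by $\Delta$, and put
$$\rho_k=\max\Big\{\|\vartheta_k[H]-\theta_k^\circ\|,\ \max_{j\notin\pm H}|\vartheta_k[j]|\Big\}.$$
Since $\alpha nG^2\le1$, the map $T_k$ is nonexpansive on $\mathbb C^r$ and $\|T_k(0)\|\le1$. Hence $\|\theta_k^\circ\|\le\|\theta_0^\circ\|+k$.

**Step 1.** We bound the error of one iteration, assuming $\rho_k\le1$.

In this case $\|\vartheta_k[H]\|\le M$ and $|\vartheta_k|\le M$. Compare the iteration with its error-free version, started from $\vartheta_k$, $\iota(\varphi_{i,k})$ and $\iota(y_{i,k+1}\mathbf 1_r)$. That version applies $T_k$ on $H$ and leaves the slots outside $\pm H$ unchanged. After division by the scale $\Delta$ or $\Delta^2$, (7) gives these bounds in every slot:

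| Stage | Error-free value | Error |
|---|---|---|
| First product, rescaled and rotated | $M^2$ | $(M+3)\varepsilon\le4M\varepsilon$ |
| Residual | $2M^2$ | $5rM\varepsilon$ |
| Second product, rescaled | $2M^3$ | $(M+1)5rM\varepsilon+2M^2\varepsilon+2\varepsilon\le14rM^2\varepsilon$ |
| Weighted sum, rescaled | $2M^3$ | $15rM^2\varepsilon$ |

The last row uses $\alpha n\le1$. So the iteration increases $\rho_k$ by at most $15r^{3/2}M^2\varepsilon$.

**Step 2.** We sum the errors.

Initially $\rho_0\le\sqrt r\varepsilon$. Taking real parts of the first $p+q$ entries is nonexpansive and fixes $\theta_k^\circ$. Thus a refresh, or the final step, adds at most $2\sqrt r\varepsilon$. By induction, the total is at most
$$18(K+1)r^{3/2}M^2\varepsilon\le B_0/\Delta\le1/(K+1).$$
Along this induction, every auxiliary plaintext divided by its scale is bounded by $3M^3$. Those of scale $\Delta^2$ lie at level at least 1. Since $\mathfrak q_0>6M^3\Delta$, no overflow occurs, so every decryption used in the induction is correct. ∎

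## Appendix B. Proof of Lemma 2

Write $\mathsf u=f(x^r)$ with $\deg f<m$, and let $\zeta=e^{\mathrm i\pi/m}$. Then $\mathsf u[j]=f(\zeta^j)$, and $j\in\pm H$ exactly when $\zeta^j=\zeta^{\pm1}$.

(i) The map $f\mapsto(f(\zeta),f(\zeta^3),\dots,f(\zeta^{m-1}))\in\mathbb C^{m/2}$ multiplies lengths by $\sqrt{m/2}$. The image of $\mathbb Z^m$ therefore has covolume $(m/2)^{m/2}$. The closed polydisc with radii $A,A',\dots,A'$ has volume $\pi^{m/2}A^2A'^{\,m-2}\ge2^m(m/2)^{m/2}$. By Minkowski's theorem, it contains a nonzero lattice point.

(ii) There are $L=\binom mk\ge4$ polynomials of degree below $m$ with $k$ coefficients equal to 1 and the rest 0. Their values at $\zeta$ lie in a square of side $2k$. Split it into $h^2<L$ equal squares, where $h=\lceil\sqrt L\rceil-1\ge\sqrt L/2$. Two values share a square. The difference $f$ of their polynomials has $|f(\zeta)|\le2\sqrt2k/h\le6k/\sqrt L$, and $|f(\zeta^j)|\le2k$ for all $j$. ∎

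## Appendix C. Proof of Lemma 3

Put $\Sigma'=\Sigma-\sigma_0^2UU^\top$. Since $x^N+1$ is irreducible, $U$ is invertible over $\mathbb R$, and $U^\top\Sigma'^{-1}U\preceq\sigma_0^{-2}I$. For every $\Xi\succeq\frac12\sigma_0^2I$ and $\mu\in\mathbb R^N$, Poisson summation gives
$$\sum_{z\in\mathbb Z^N}e^{-\frac12(z-\mu)^\top\Xi^{-1}(z-\mu)}\in\sqrt{\det(2\pi\Xi)}\,[1-\epsilon_0,1+\epsilon_0]. \tag{C.1}$$
Two distributions whose mass ratio lies in a fixed multiple of $[1-\epsilon_0,1+\epsilon_0]$ are within statistical distance $2\epsilon_0$.

(i) Complete the square in $\mathsf z_0$. The probability that $\mathsf u\mathsf z_0+\mathsf z'=y$ is proportional to $\exp(-\frac12(y-c)^\top\Sigma^{-1}(y-c))$ times a sum (C.1) with
$$\Xi^{-1}=\sigma_0^{-2}I+U^\top\Sigma'^{-1}U\preceq2\sigma_0^{-2}I.$$
In that sum, only $\mu$ depends on $y$.

(ii) The mass of a coset of $U\mathbb Z^N$ is proportional to a sum (C.1) with $\Xi^{-1}=U^\top\Sigma'^{-1}U$. Only $\mu$ depends on the coset.

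(iii) The columns of $\Sigma'^{-1/2}U$ are independent vectors of length at most $1/\sigma_0$ in the lattice $\Sigma'^{-1/2}\mathbb Z^N$. From them, one computes a basis with Gram–Schmidt lengths at most $1/\sigma_0$ (Micciancio and Goldwasser, 2002, Lemma 7.1).

Given a basis with Gram–Schmidt lengths at most $h$, a discrete Gaussian with any center and standard deviation parameter at least $h\sqrt{\ln(2N+4)/(2\pi^2)}$ can be sampled in polynomial time (Brakerski et al., 2013, Lemma 2.3). Here the parameter is 1. It qualifies because $2Ne^{-\pi^2\sigma_0^2}\le\epsilon_0<1$. ∎

## Appendix D. Proof of Lemma 4

**Step 1.** We compare the posterior covariances with a ring element.

Lemma 2 gives a nonzero $\mathsf u\in R'$ with
$$|\mathsf u[j]|\le\frac{\eta}{\sqrt6\sigma_0}\quad(j\in\pm H),\qquad|\mathsf u[j]|\le\frac{\sigma}{\sqrt6\sigma_0}\quad(j\notin\pm H). \tag{D.1}$$
Indeed, if $\mathcal C=\mathcal C_1$, then $\eta^2\sigma^{m-2}=(2\sigma_0\sqrt m)^m$, and case (i) applies because $2/\sqrt6\ge\sqrt{2/\pi}$. If $\mathcal C=\mathcal C_2$, case (ii) applies because $15\ge6\sqrt6$ and $5\ge2\sqrt6$. The reduction receives $\mathsf u$ as advice.

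Given the hints, the secret elements are independent. By Bayes' rule, an element $\mathsf z$ of width $\varsigma$ has law $\mathcal D(\Sigma_\varsigma,c_{\mathsf z})$, where
$$\Sigma_\varsigma^{-1}=\varsigma^{-2}I+\eta^{-2}\Pi,\qquad c_{\mathsf z}=\eta^{-2}\Sigma_\varsigma\tilde{\mathsf z}.$$
The matrices $\Sigma_\varsigma$ and $V=UU^\top$ are diagonal in the slots. Since $\eta\le1$, the entries of $\Sigma_\varsigma$ are at least $\eta^2/2$ on $\pm H$, and they equal $\varsigma^2$ elsewhere. The entries of $V$ are $|\mathsf u[j]|^2$. So (D.1) gives
$$3\sigma_0^2V\preceq\Sigma_\sigma\preceq\Sigma_{\sigma^2},\qquad3\sigma_0^2V^2\preceq\Sigma_{\sigma^2}. \tag{D.2}$$

**Step 2.** We transform the challenge of Assumption 3, whose secret we call $\mathsf s_0$.

Sample all hints from their marginal laws. Sample $\mathsf s'\sim\mathcal D(\Sigma_\sigma-\sigma_0^2V,c_{\mathsf s})$, and implicitly put $\mathsf s=\mathsf u\mathsf s_0+\mathsf s'$.

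Let $g$ be the zero map or some $\tau_j$ with $j\in H$. From a challenge pair $(\mathsf b,\mathsf a)$ for $g(\mathsf s_0)$, output
$$\big(\mathsf{ub}-\mathsf a\mathsf s'+\mathfrak p\,g(\mathsf s')+\mathsf e',\ \mathsf a\big),\qquad\mathsf e'\sim\mathcal D(\Sigma_\sigma-\sigma_0^2V,c), \tag{D.3}$$
where $c$ is the posterior center of the corresponding error. This uses two of the three pairs for $0$.

Let $(\mathsf b_1,\mathsf a_1)$ be the third pair for $0$, and $(\mathsf b_2,\mathsf a_2)$ the pair for $\mathsf s_0^2$. Put $\bar{\mathsf a}=\mathsf a_1+\mathsf u\mathsf a_2$, and output
$$\big(\mathsf u\mathsf b_1+\mathsf u^2\mathsf b_2-\bar{\mathsf a}\mathsf s'-\mathfrak p\mathsf s'^2+\mathsf e',\ \ \bar{\mathsf a}+2\mathfrak p\mathsf s'\big), \tag{D.4}$$
where $\mathsf e'\sim\mathcal D(\Sigma_{\sigma^2}-\sigma_0^2V^2-\sigma_0^2V,c_{\mathsf e^\times})$. All sampling is efficient by (D.2) and Lemma 3(iii).

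**Step 3.** We identify the two output laws.

Suppose first that the challenge is real. Since $g(\mathsf u\mathsf s_0)=\mathsf u\,g(\mathsf s_0)$, (D.3) is a key pair for $g(\mathsf s)$. Its error is $\mathsf u\bar{\mathsf e}+\mathsf e'$, where $\bar{\mathsf e}$ is the challenge error.

Expanding $(\mathsf u\mathsf s_0)^2=(\mathsf s-\mathsf s')^2$ shows that (D.4) is a key pair for $\mathsf s^2$, with error $\mathsf u^2\bar{\mathsf e}_2+\mathsf u\bar{\mathsf e}_1+\mathsf e'$. Its second component is uniform and independent of the secret elements, because $\mathsf a_1$ is.

By Lemma 3(i), $\mathsf s$ and all errors have their posterior laws, up to a total distance $O(r\epsilon_0)$. For (D.4), apply the lemma first with $\mathsf u$ and $\Sigma_{\sigma^2}-\sigma_0^2V^2\succeq2\sigma_0^2V$, and then with $\mathsf u^2$ and $\Sigma_{\sigma^2}$.

Suppose now that the challenge is uniform. Then $\mathsf{ub}$ is uniform on the ideal generated by $\mathsf u$ modulo $\mathfrak{pq}$. By Lemma 3(ii), $\mathsf e'$ is nearly uniform modulo this ideal. Hence $\mathsf{ub}+\mathsf e'$ is within $2\epsilon_0$ of uniform, given the hints, $\mathsf s'$ and all other challenge components. The same holds for $\mathsf u\mathsf b_1+\mathsf e'$ in (D.4). So the output is within $O(r\epsilon_0)$ of uniform pairs independent of the hints.

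A distinguisher for Lemma 4 would therefore contradict Assumption 3. ∎

## Appendix E. Proof of Theorem 1

By (9), for large $N$ we have $\mathcal C\ge0$ and $(3\mathfrak q)^D\eta=2^{-\beta-\kappa}\le1$. Attach a hint to every secret element. For each ciphertext, define $\tilde X\in\mathbb C^r$ by evaluating (3) recursively on the slots in $H$, with hints in place of secret elements. This is possible because ring operations act slot by slot, and $\tau_j$ permutes $H$ for $j\in H$.

Define the *modified* real and ideal games by two changes. Releases are answered with $2^{-\beta}Q(2^\beta\tilde X)$. The game stops as soon as some $\|\tilde X\|_\infty$ exceeds $\mathfrak q$.

**Step 1.** We bound the effect of the hint noise.

Each slot of a standard normal $\gamma$ is a circular complex Gaussian of variance $N$, so its modulus exceeds $N$ with probability $e^{-N}$. Thus, except with negligible probability, $\mathcal E$ holds and every hint is accurate to $N\eta$ on $H$. On this event we claim that, up to and including the stopping time, a ciphertext of depth $l$ satisfies
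$$\|\tilde X-\mathsf X[H]\|_\infty\le(3\mathfrak q)^l\eta. \tag{E.1}$$

Substituting hints changes $\delta_1\mathsf s$ by at most $N^2\eta/2$. By Assumption 1, it changes $\mathsf n$ by at most $N\eta$. The sum is at most $N^2\eta\le3\mathfrak q\eta$, which proves (E.1) for $l=1$.

For $l>1$, the inputs have errors at most $E=(3\mathfrak q)^{l-1}\eta$, and $N^2\eta\le E\le1$. The main term has error at most $\mathfrak qE$ for $\mathsf{Lin}$, at most $E$ for $\mathsf{Rot}$ and $\mathsf{Res}$, and at most $(2\mathfrak q+1)E$ for $\mathsf{Mult}$. Adding $N^2\eta$ gives at most $3\mathfrak qE$, which proves (E.1). This argument is valid in both modified games.

**Step 2.** We compare the real game with its modification.

Run them with the same randomness until they first differ. In the absence of overflow, $\mathsf{Dec}(\mathsf{ct})=\mathsf X$. Also, (E.1) gives $\|\tilde X\|_\infty\le\mathfrak q/2+1$, so there is no stop.

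Since $\mathbb P(\lfloor\xi+U\rfloor\ne\lfloor\xi'+U\rfloor)\le|\xi-\xi'|$, each release differs with probability at most $2r2^{-\kappa}$. There are polynomially many releases. So the two games are statistically indistinguishable, and a stop has negligible probability.

**Step 3.** We compare the two modified games.

They are efficient, and they use the secret elements only through the published keys, the pairs $\mathsf t$ and the hints. By Lemma 4, the published keys can be replaced by uniform pairs.

Now $\mathsf{pk}=(\mathsf b,\mathsf a)$ is uniform. For one call of $\mathsf{Enc}$, the pairs $(\mathsf{vb}+\mathsf e_0,-\mathsf b)$ and $(\mathsf{va}+\mathsf e_1,-\mathsf a)$ are two key pairs for $0$ with secret $\mathsf v$. By Lemma 4, $\mathsf t$ can be replaced by a uniform pair while the hints of $\mathsf v,\mathsf e_0,\mathsf e_1$ are kept.

The pair $\mathsf t$ does not depend on the plaintext, so it can be prepared before the query. A hybrid argument over the calls of $\mathsf{Enc}$ reaches the modified ideal game.

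**Step 4.** We return to the ideal game.

A stop is efficiently detectable. By Steps 2 and 3, it has negligible probability in the modified ideal game. By (E.1), the coupling of Step 2 then shows that this game is statistically indistinguishable from the ideal game. ∎

## Appendix F. Proof of Theorem 2

**Step 1.** We recover the plaintext with advice.

Let $\mathsf Z=\mathsf{Dec}(\mathsf{ct})$ and $Y=\mathsf{Rel}(\mathsf{ct})$. The slots of $\mathsf Z-\iota(Y)$ have modulus at most $\sqrt2\,2^{-\beta}$ on $\pm H$ and at most $B$ elsewhere. Put $A=2^\beta/(3\sqrt2)$ and $A'=1/(3B)$. By (10) and $m\ge4$,
$$A^2A'^{\,m-2}\ge m^{m/2}/2\ge(2m/\pi)^{m/2}.$$
Take as advice the element $\mathsf w$ given by Lemma 2(i). It has polynomial bit length by (1). Then
$$\|\mathsf w\mathsf Z-\mathsf w\iota(Y)\|_\infty\le|\mathsf w(\mathsf Z-\iota(Y))|\le1/3.$$
Since $\mathsf{wZ}$ has integer coefficients, $\mathsf{wZ}=\lfloor\mathsf w\iota(Y)\rceil$. Dividing by $\mathsf w$ in the field $\mathbb Q[x]/(x^N+1)$ gives $\mathsf Z$.

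**Step 2.** We remove the advice under the stronger condition.

Divide the coordinates of the lattice in Appendix B by $A,A',\dots,A'$. The extra $N^2/(4r)$ bits multiply $A^2$ by $2^{m^2/4}$, so the resulting covolume is at most $2^{-m^2/4}$.

In polynomial time, the LLL algorithm finds a nonzero lattice vector of length at most $2^{(m-1)/4}$ times the $m$-th root of the covolume (Lenstra et al., 1982). Here that length is at most $2^{-1/4}<1$, which leaves room for a rational approximation of the basis. This vector supplies $\mathsf w$.

**Step 3.** We recover the key.

By Lemma 1, Step 1 applies to $\mathsf{ct}^{\rm out}=(\mathsf c_0,\mathsf c_1)$ on $\mathcal E$. It gives $\mathsf c_1\mathsf s\equiv\mathsf Z-\mathsf c_0\bmod\mathfrak q_0$. Since $\|\mathsf s\|_\infty<\mathfrak q_0/2$, this determines $\mathsf s$ whenever $\mathsf c_1$ is invertible modulo $\mathfrak q_0$.

The final $\mathsf{Enc}(0)$ contributes the summand $\lfloor(\mathsf{va}+\mathsf e_1)/\mathfrak p\rceil$ to $\mathsf c_1$. The pair $(\mathsf a,\mathsf{va}+\mathsf e_1)$ is indistinguishable from uniform, by (D.3) with $\mathsf u=1$ and no hints. The other summand of $\mathsf c_1$ can be generated efficiently from $\mathsf a$, independently of $\mathsf v$ and $\mathsf e_1$. Hence $\mathsf c_1$ is indistinguishable from uniform modulo $\mathfrak q_0$.

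The ring $R/\mathfrak q_0R$ has at most $N$ maximal ideals, each of index at least $\mathfrak q_0$. Invertibility is efficiently testable, so it fails with probability at most $N/\mathfrak q_0+\mathsf{negl}(N)$. ∎

## Appendix G. Proof of Theorem 3

Work on $\mathcal E$, and let $J=\{j:j\equiv1\bmod4\}$.

**Step 1.** We extract one coefficient from each release.

Let $\mathsf X_l$ be the auxiliary plaintext of $\mathsf{ct}_l$, with constant coefficient $x_l$. By (7), the auxiliary plaintext of the sum has slots of modulus at most $\frac N2(\frac{\mathfrak q}{2N}+2\sigma N^{5/2})<\mathfrak q/2$. So no overflow occurs.

The sets $J$ and $-J$ partition the odd residues, so $\operatorname{Re}\sum_{j\in J}\mathsf X_l[j]=Nx_l/2$. Let $Y_l$ be the released entry with index 1. Let $\lambda_{l,0}$ and $\lambda_{l,1}$ be the sums of $\delta_0[1]$ and $\delta_1[1]$ over the rotations. These sums are public, and $|\lambda_{l,1}|\le N^2/4$. By (3) and (7),
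$$\big|\operatorname{Re}(Y_l-\lambda_{l,0}-\lambda_{l,1}\mathsf s[1])-Nx_l/2\big|\le2.$$

Since $|\mathsf s[1]|\le\sigma N^{3/2}$, a fixed grid of $O(\sigma^2N^5)$ points contains one within $1/(2N)$ of $\mathsf s[1]$. Substituting that point leaves an error of at most $2+N/8<N/4$. Rounding to a multiple of $N/2$ then gives every $x_l$.

**Step 2.** We solve for the key.

The constant coefficient of $\mathsf c_{l,0}+\mathsf c_{l,1}\mathsf s\equiv\mathsf X_l$ is a linear equation for $\mathsf s$ modulo $\mathfrak q_0$. Its coefficient vector is a fixed signed permutation of $\mathsf c_{l,1}$.

By Step 3 of Appendix F and a hybrid argument, these $N$ vectors are indistinguishable from independent uniform ones. So they are linearly dependent with probability at most $1/(\mathfrak q_0-1)+\mathsf{negl}(N)$. Solving the system for each grid point gives the list. ∎

## References

Adamek, J., Binfet, P., Schlüter, N., Schulze Darup, M., 2024. Encrypted system identification as-a-service via reliable encrypted matrix inversion. IEEE Conference on Decision and Control.

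Banaszczyk, W., 1995. Inequalities for convex bodies and polar reciprocal lattices in $\mathbb R^n$. Discrete & Computational Geometry 13.

Bergamaschi, F., Costache, A., Dachman-Soled, D., Kippen, H., LaBuff, L., Tang, R., 2025. Revisiting the security of approximate FHE with noise-flooding countermeasures. PKC.

Bian, S., Choe, H., Kim, J., Lee, C., 2026. Reaction attack on CKKS deployments with asymptotically optimal query complexity. arXiv:2610.21127.

Brakerski, Z., Döttling, N., 2020. Lossiness and entropic hardness for Ring-LWE. TCC.

Brakerski, Z., Langlois, A., Peikert, C., Regev, O., Stehlé, D., 2013. Classical hardness of learning with errors. STOC.

Chen, J., Zhang, J.-F., Wang, J., 2025. CKKS cryptosystem-based secure parameter identification for multi-participant ARX systems. arXiv:2511.14267.

Cheon, J.H., Kim, A., Kim, M., Song, Y., 2017. Homomorphic encryption for arithmetic of approximate numbers. ASIACRYPT.

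Cheon, J.H., Lee, J., 2026. Encrypted fixed-point multiplication in quasilinear complexity. arXiv:2611.32157.

Dachman-Soled, D., Gong, H., Kulkarni, M., Shahverdi, A., 2021. (In)security of Ring-LWE under partial key exposure. Journal of Mathematical Cryptology 15, 72–86.

Guo, Q., Nabokov, D., Suvanto, E., Johansson, T., 2024. Key recovery attacks on approximate homomorphic encryption with non-worst-case noise flooding countermeasures. USENIX Security.

Kim, D., Lee, D., Seo, J., Song, Y., 2023. Toward practical lattice-based proof of knowledge from Hint-MLWE. CRYPTO.

Lenstra, A.K., Lenstra, H.W., Lovász, L., 1982. Factoring polynomials with rational coefficients. Mathematische Annalen 261.

Li, B., Micciancio, D., 2021. On the security of homomorphic encryption on approximate numbers. EUROCRYPT.

Li, B., Micciancio, D., Schultz, M., Sorrell, J., 2022. Securing approximate homomorphic encryption using differential privacy. CRYPTO.

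Micciancio, D., Goldwasser, S., 2002. Complexity of Lattice Problems: A Cryptographic Perspective. Kluwer.

Peikert, C., 2010. An efficient and parallel Gaussian sampler for lattices. CRYPTO.

Tan, J., Wang, J., Zhang, J.-F., 2023. Cooperative secure parameter identification of multi-participant ARX systems: a threshold Paillier cryptosystem-based least-squares identification algorithm. Scientia Sinica Informationis 53.
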